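\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\begin{document}

\title[Long Latencies under Integrable Noise]{Long Latency Periods in a Polynomially Growing Cloud under Arbitrary Integrable I.I.D. Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghosh and Ghosh modeled a cloud server whose population grows like $t^\alpha$. Each customer's workload fluctuates through a shared light-tailed, short-memory moving average and an i.i.d.\ noise term $\varepsilon$. For noise with exponential moments they proved that the longest latency period up to time $t$ is asymptotic to a multiple of $\log t$. We find its almost sure asymptotics in the same model for every centered noise distribution, with no regularity assumption on the tails. It is asymptotic to the larger of their logarithmic term and the longest latency caused by a single noise term. Consequently their law for latency periods holds if and only if $E[(\varepsilon^+/\log(2+\varepsilon^+))^{1+1/\alpha}]<\infty$, and otherwise no deterministic normalization yields a strong law. We also find the exact, much stronger, noise condition for their uniform large deviation principle. The main tool is an almost sure single jump principle for reflected random walks. For a nondecreasing sublinear normalizing sequence, it holds for all step distributions with finite negative mean exactly when that sequence has positive increase.
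\end{abstract}

\maketitle

{\bf AMS Subject Classification:} Primary 60F15, Secondary 60F10, 60G50, 60G70

\section{Introduction}\label{sec:intro}

A cloud server faces two kinds of fluctuation in demand. Some fluctuations are shared by all customers, and pooling does not reduce them. Others belong to one customer, and the operator relies on a large population to absorb them. When individual demands are heavy-tailed, it is not clear that this works. A larger population dilutes each burst, but it also produces larger bursts.

Ghosh and Ghosh \cite{GG} proposed to measure service by the longest \emph{latency period} up to time $t$. This is the longest time segment over which the average workload exceeds the capacity. In their model the population grows like $t^\alpha$, the shared fluctuation is a light-tailed moving average with summable coefficients, and the individual fluctuations are i.i.d.\ noise with exponential moments. They proved that the longest latency period is almost surely asymptotic to $\log t/\Lambda^*(x)$. Here $x$ is the spare capacity per customer and $\Lambda^*$ is the rate function of the shared part. Their proof rests on a large deviation principle that is uniform in the position of the segment.

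Neither the noise nor the exponent $\alpha$ appears in that limit. It is therefore natural to ask how much noise a growing population can absorb, and what happens beyond that point. We answer both questions. We keep the rest of the model of \cite{GG} and assume only that the i.i.d.\ noise $\varepsilon$ has mean zero, which is needed even to speak of spare capacity. Our results are as follows.

\begin{enumerate}[a)]
\item For every such noise distribution, the longest latency period is almost surely asymptotic to
\[
\max\Big\{\frac{\log t}{\Lambda^*(x)},\ \frac{M_t^+}{x}\Big\},
\]
where $M_t^+$ is the largest ratio, up to time $t$, of one noise term to the population at the moment it occurs. To first order, a record latency is never the joint work of several bursts, or of a burst and the shared fluctuation. This also gives an approximation to the distribution of the longest latency period.

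\item The logarithmic law for latency periods holds if and only if $\varepsilon^+/\log(2+\varepsilon^+)$ has a finite moment of order $1+1/\alpha$. When this moment is infinite, there is no strong law with any deterministic normalization.

\item The uniform large deviation principle for the workload holds if and only if $|\varepsilon|^{1/(1+\alpha)}$ has all exponential moments. The strong law thus holds far beyond the range of the principle from which it was first derived.

\item The tool behind a) compares the normalized running maximum of a reflected random walk with that of its steps. Among nondecreasing sublinear normalizing sequences, we characterize those for which the two agree to first order for all step distributions with finite negative mean. We also show that the formula in a) fails, for some noise distribution, whenever $t^\alpha$ is replaced by a nondecreasing slowly varying function.
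\end{enumerate}

Section~\ref{sec:main} gives the model, the results and an example, and then discusses earlier work. The single jump principle is proved in Section~\ref{sec:jump}. It is applied in Section~\ref{sec:proof} to prove the main theorem, and Section~\ref{sec:rest} contains the remaining proofs.

\section{Cloud Model and Main Results}\label{sec:main}

We recall the model of \cite{GG}. There are $K$ customer groups. At time $t\ge1$ group $i$ has $n_i(t)=c_i\lfloor t^\alpha\rfloor$ members, where $\alpha>0$ and $c_1,\dots,c_K$ are positive integers. Put
\[
C=\sum_{i=1}^Kc_i,\qquad n(t)=C\lfloor t^\alpha\rfloor,\qquad N(t)=\sum_{s=1}^tn(s),\qquad p=1+\frac1\alpha .
\]
The workload of customer $j$ in group $i$ deviates from its mean by
\[
X_{i,j}(t)=\beta_i\cdot Z(t)+\varepsilon_{i,j}(t),\qquad Z(t)=\sum_{k\in\mathbb Z}\phi_k\xi(t-k),
\]
where $\beta_i\in\mathbb R^K$. Write $\bar\beta=C^{-1}\sum_ic_i\beta_i$. The following assumption is in force for all statements about this model.

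\begin{assumption}\label{ass}
The coefficients satisfy $\sum_k|\phi_k|<\infty$ and $\phi:=\sum_k\phi_k\ne0$. The innovations $\xi(t)$ are i.i.d.\ centered vectors in $\mathbb R^K$ whose log-moment generating function $\Lambda_\xi$ is finite everywhere. The function $\Lambda(\lambda):=\Lambda_\xi(\lambda\phi\bar\beta)$ satisfies $|\Lambda'(\lambda)|\to\infty$ as $|\lambda|\to\infty$. The noise terms $\varepsilon_{i,j}(t)$ are independent of the innovations and are i.i.d.\ copies of a variable $\varepsilon$ with
\[
E|\varepsilon|<\infty,\qquad E\varepsilon=0.
\]
\end{assumption}

These are the hypotheses of \cite{GG} with the exponential moments of $\varepsilon$ removed. The Fenchel--Legendre transform $\Lambda^*(x)=\sup_\lambda\{\lambda x-\Lambda(\lambda)\}$ is finite and convex, and it vanishes only at $0$.

For integers $0\le k<l$, the segment $(k,l)$ consists of the times $k+1,\dots,l$. Its \emph{weight} is $w(k,l)=N(l)-N(k)$, and its average deviation is
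\begin{equation}\label{eq:split}
\bar X(k,l)=\frac1{w(k,l)}\sum_{s=k+1}^l\sum_{i=1}^K\sum_{j=1}^{n_i(s)}X_{i,j}(s)=\bar Y(k,l)+\bar\varepsilon(k,l).
\end{equation}
Here $\bar Y(k,l)=w(k,l)^{-1}\sum_{s=k+1}^ln(s)\,\bar\beta\cdot Z(s)$ is the shared part, and $\bar\varepsilon(k,l)$ is the mean of the $w(k,l)$ noise terms in the segment. For a measurable set $A$ let
\[
R_t(A)=\sup\{l-k:\ 0\le k<l\le t,\ \bar X(k,l)\in A\},
\]
with $\sup\emptyset=0$. With spare capacity $x>0$ per customer, the longest latency period is $R_t((x,\infty))$.

Two results are proved in \cite[Theorems 2.2 and 3.3]{GG} under the additional hypothesis that $Ee^{\lambda\varepsilon}<\infty$ for $\lambda$ near $0$. The first is that, for every measurable $A$,
\begin{equation}\label{eq:GG}
\frac1{\inf_{A^\circ}\Lambda^*}\le\liminf_{t\to\infty}\frac{R_t(A)}{\log t}\le\limsup_{t\to\infty}\frac{R_t(A)}{\log t}\le\frac1{\inf_{\bar A}\Lambda^*}\qquad\text{a.s.}
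\end{equation}
For the second, let $k\ge0$ be real, let $P_{k,t}$ be the law of $\bar X(\lfloor kt\rfloor,\lfloor kt\rfloor+t)$, and set
\[
\Lambda^k(\lambda)=\int_k^{k+1}\Lambda\Big(\frac{(\alpha+1)y^\alpha\lambda}{(k+1)^{\alpha+1}-k^{\alpha+1}}\Big)\,dy .
\]
Then for all nonempty closed sets $F$ and nonempty open sets $G$,
\begin{equation}\label{eq:uldp}
\begin{split}
&\limsup_{t\to\infty}\,\sup_{k\ge0}\Big\{\frac1t\log P_{k,t}(F)+\inf_F\Lambda^{k*}\Big\}\le0,\\
&\liminf_{t\to\infty}\,\inf_{k\ge0}\Big\{\frac1t\log P_{k,t}(G)+\inf_G\Lambda^{k*}\Big\}\ge0 .
\end{split}
\end{equation}
We use these two results only for $\varepsilon\equiv0$, that is, with $\bar Y$ in place of $\bar X$.

The effect of the noise is described by
\[
M_t^{\pm}=\max_{s\le t}\ \max_{i\le K,\,j\le n_i(s)}\frac{\varepsilon_{i,j}(s)^{\pm}}{n(s)},
\]
where $z^\pm=\max\{\pm z,0\}$. For $x>0$ and for sets $A$ not containing $0$, define
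\[
\Phi_t(\pm x)=\max\Big\{\frac{\log t}{\Lambda^*(\pm x)},\ \frac{M_t^\pm}{x}\Big\},\qquad \Phi_t(A)=\sup_{y\in A}\Phi_t(y).
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $x>0$,
\begin{equation}\label{eq:main}
R_t((x,\infty))\sim\max\Big\{\frac{\log t}{\Lambda^*(x)},\ \frac{M_t^+}{x}\Big\}\qquad\text{a.s.\ as }t\to\infty.
\end{equation}
More generally, for every measurable $A$ with $0\notin\bar A$,
\begin{equation}\label{eq:mainA}
(1-o(1))\,\Phi_t(A^\circ)\le R_t(A)\le(1+o(1))\,\Phi_t(\bar A)\qquad\text{a.s.}
\end{equation}
\end{theorem}

The next theorem gives the exact range of \eqref{eq:GG}, and shows that no other strong law takes its place outside that range.

\begin{theorem}\label{thm:moment}
Fix $x>0$ and write $R_t=R_t((x,\infty))$. The following are equivalent.
\begin{enumerate}[(a)]
\item $R_t/\log t\to1/\Lambda^*(x)$ almost surely.
\item For some deterministic positive sequence $(a_t)$, with positive probability,
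\[
0<\liminf_{t\to\infty} R_t/a_t\le\limsup_{t\to\infty} R_t/a_t<\infty .
\]
\item $E\big[\big(\varepsilon^+/\log(2+\varepsilon^+)\big)^{p}\big]<\infty$.
\end{enumerate}
If they fail, then $\limsup R_t/\log t=\infty$ almost surely. Moreover, \eqref{eq:GG} holds for every measurable $A$ if and only if (c) holds with $|\varepsilon|$ in place of $\varepsilon^+$.
\end{theorem}

In the absence of a strong law, a service guarantee must be based on the distribution of $R_t$. This distribution is governed by one truncated moment of the noise. Put
\[
\kappa=\frac{C^{-1/\alpha}}{1+\alpha},\qquad H_t(u)=\kappa\,E\Big[\min\Big\{\frac{\varepsilon^+}{u},\,n(t)\Big\}^p\Big].
\]

\begin{theorem}\label{thm:dist}
For every $x>0$ and $\delta>0$,
\[
\lim_{t\to\infty}\ \sup_{r\ge(1+\delta)\log t/\Lambda^*(x)}\Big|P\big[R_t((x,\infty))\le r\big]-e^{-H_t(xr)}\Big|=0 .
\]
\end{theorem}

The uniform large deviation principle tolerates much less noise.

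\begin{theorem}\label{thm:uldp}
The bounds \eqref{eq:uldp} hold for all nonempty closed $F$ and open $G$ if and only if $E\exp\{\lambda|\varepsilon|^{1/(1+\alpha)}\}<\infty$ for every $\lambda>0$.
\end{theorem}

Formula \eqref{eq:main} holds however small $\alpha>0$ is, but it does not extend to slowly varying growth.

\begin{proposition}\label{prop:slow}
Replace $\lfloor t^\alpha\rfloor$ in the model by a nondecreasing sequence of positive integers $\ell(t)$ with $\ell(2t)/\ell(t)\to1$. Then there is a centered noise distribution such that, for every $x>0$,
\[
\limsup_{t\to\infty}\frac{R_t((x,\infty))}{\Phi_t(x)}=\infty\qquad\text{a.s.}
\]
\end{proposition}

\begin{remark}
Condition (c) places no restriction on the left tail of the noise. For $\alpha\ge1$ it also admits right tails with infinite variance, such as $P[\varepsilon>y]\sim y^{-2}$.
\end{remark}

\begin{example}
Write $R_t=R_t((x,\infty))$, and suppose that $P[\varepsilon>y]\sim d\,y^{-\tau}$ with $d>0$ and $\tau>1$. By Theorem~\ref{thm:moment}, the logarithmic law holds exactly when $\alpha(\tau-1)\ge1$. If $\alpha(\tau-1)<1$, that is, $\tau<p$, then $E\min\{\varepsilon^+,y\}^p\sim dp\,y^{p-\tau}/(p-\tau)$. Theorem~\ref{thm:dist} then gives
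\[
P\big[R_t\le v\,n(t)^{p/\tau-1}\big]\to\exp\Big\{-\frac{\kappa dp}{p-\tau}(xv)^{-\tau}\Big\},\qquad v>0 .
\]
Latency periods now have polynomial order $t^{(1+\alpha)/\tau-\alpha}$, and doubling the spare capacity only halves them.

Both sources of latency are visible when $P[\varepsilon>y]\sim d\,y^{-p}(\log y)^{p-1}$. In that case $E\min\{\varepsilon^+,y\}^p\sim d(\log y)^p$, and Theorems~\ref{thm:main} and~\ref{thm:dist} give
\[
\frac{R_t}{\log t}\Rightarrow\max\Big\{\frac1{\Lambda^*(x)},\,\Gamma\Big\},\qquad P[\Gamma\le v]=\exp\Big\{-\kappa d\Big(\frac\alpha{xv}\Big)^p\Big\}.
\]
The constant of \cite{GG} survives as an atom of the limit distribution.
\end{example}

We end the section with earlier work and the idea of the proof. Logarithmic laws for long strange segments go back to Erd\H os and R\'enyi \cite{ER}. Versions for weighted sums are in \cite{Book,KS}, and versions for non-identically distributed summands are in \cite{Frolov}. For stationary moving averages, strong laws under exponential moments are proved in \cite{GS}, and Fr\'echet limits under regular variation in \cite{MRS,RS}. For reflected random walks, Asmussen \cite{Asm} describes the extremes through a single large step under a subexponential hypothesis.

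The closest result we know that requires no tail regularity is due to Doney and Maller \cite{DM}. Let $Q_i$ be a random walk with finite negative mean, reflected at $0$, and let $0<a<1$. They show that $Q_i/i^a\to0$ almost surely if the positive part of the step has a finite moment of order $1/a$, and that $Q_i/i^a$ is unbounded otherwise. With $a=1/p$, this already points to the exponent in Theorem~\ref{thm:moment}. Theorem~\ref{thm:jump} below identifies the running maximum in the unbounded case, up to a factor $1+o(1)$, and determines the normalizations for which this is possible.

Here is a heuristic reason why no regularity is needed. For an irregular distribution, the likeliest way to accumulate an excess of $2y$ may well be two nearby bursts of size $y$. However, the wait for two such bursts within about $y$ terms of each other exceeds the wait for one by a factor of order $1/(yP[\varepsilon>y])$. This factor tends to infinity because the mean is finite. During that wait the population grows by an unbounded factor, so the earlier lone burst caused the longer latency. The proof must make this comparison for all numbers and sizes of bursts at once, with summable error probabilities.

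\section{Single Jump Principle}\label{sec:jump}

Let $b(1)\le b(2)\le\cdots$ be positive numbers. The sequence $b$ has \emph{positive increase} (see \cite{BGT}) if there are $B\ge1$ and $q\ge2$ such that
\begin{equation}\label{eq:PI}
\frac{b(j)}{b(i)}\le B\Big(\frac ji\Big)^{1/q}\qquad\text{for all }j\le i .
\end{equation}
Requiring $q\ge2$ is no restriction, since $q$ can always be increased. Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ with mean zero, and put
\[
V_i=\max_{j\le i}\frac{\zeta_j^+}{b(j)},\qquad L_i=b(i)\max\{1,V_i\},\qquad L_0=0 .
\]
The sequence $L_i$ is nondecreasing, and $\zeta_j^+\le L_i$ for $j\le i$. For $x>0$, the reflected walk with steps $\zeta_j-x$ and its normalized running maximum are
\[
Q_i=\max_{0\le h\le i}\sum_{j=h+1}^i(\zeta_j-x),\qquad U_i=\max_{j\le i}\frac{Q_j}{b(j)} .
\]
An \emph{interval of indices} $J$ is a nonempty finite set of consecutive positive integers, and $|J|$ is its size.

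\begin{theorem}\label{thm:jump}
\begin{enumerate}[(i)]
\item Suppose that $b$ has positive increase, and let $\delta>0$. For every centered distribution of $\zeta_1$, almost surely, for all large $i$ and all intervals $J$ with largest element $i$,
\begin{equation}\label{eq:jump}
\sum_{j\in J}\zeta_j\le\max_{j\in J}\zeta_j^++\delta\max\{|J|,L_i\}.
\end{equation}
Consequently, for every $x>0$, almost surely either $U_i$ and $V_i$ are both bounded or $U_i\sim V_i$.
\item Suppose that $b(i)=o(i)$ and that $b$ does not have positive increase. Then there is a centered distribution such that, for every $x>0$, almost surely $V_i\to\infty$ and $\limsup U_i/V_i=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The error term in \eqref{eq:jump} is random. The quantity $L_i$ is the size that a step at index $i$ needs in order to match the record of $\zeta_j/b(j)$, once that record exceeds $1$. It adapts to the tail of $\zeta_1$, which is why a first moment suffices.
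\end{remark}

\begin{proof}
(i) We may assume that $\delta<1$ and that $\zeta_1$ is not identically $0$. Define
\[
\psi(y)=E\min\{\zeta_1^+/y,1\}^q>0,\qquad\sigma_m=2^m\psi(2^m).
\]
For $z\ge0$ we have $\sum_{m\ge0}2^m\min\{z2^{-m},1\}^2\le4z$. Since $q\ge2$, it follows that
\begin{equation}\label{eq:sigma}
\sum_{m\ge0}\sigma_m\le4E\zeta_1^+<\infty .
\end{equation}

We first bound the time that $L$ spends below a level $y>0$. By \eqref{eq:PI}, if $L_i\le y$ then $\zeta_j\le By(j/i)^{1/q}$ for all $j\le i$. The variable $\chi=i\min\{\zeta_1^+/(By),1\}^q$ lies in $[0,i]$, so
\[
\sum_{j=1}^iP\big[\zeta_1>By(j/i)^{1/q}\big]\ge\sum_{j=1}^iP[\chi>j]\ge E\chi-1\ge B^{-q}i\psi(y)-1 .
\]
By independence, $P[L_i\le y]\le\exp\{1-B^{-q}i\psi(y)\}$. We sum the geometric series and use $1/(1-e^{-z})\le1+1/z$. For every integer $d\ge1$ this gives
\begin{equation}\label{eq:wait}
\sum_{a=0}^\infty P[L_{ad}\le y]\le3+\frac{3B^q}{d\,\psi(y)} .
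\end{equation}

Next we truncate. Put $\eta=\delta/8$, and choose $T>0$ so that $f_j=(\zeta_j-T)^+$ has mean at most $\eta/4$. Then $\zeta_j=(\zeta_j\wedge T)+f_j$. The variable $\zeta_1\wedge T-\delta/4$ is bounded above and has negative mean. Hence $\varrho:=Ee^{\theta(\zeta_1\wedge T-\delta/4)}<1$ for some $\theta>0$. The probability that some interval $J$ ending at $i$ satisfies
\[
\sum_{j\in J}(\zeta_j\wedge T)>\frac\delta4\big(|J|+b(i)\big)
\]
is at most $e^{-\theta\delta b(i)/4}/(1-\varrho)$. This is summable in $i$, because $b(i)\ge b(1)i^{1/q}/B$. Write
\[
f^\circ(J)=\sum_{j\in J}f_j-\max_{j\in J}f_j .
\]
Since $b(i)\le L_i$ and $f_j\le\zeta_j^+$, inequality \eqref{eq:jump} will follow if, almost surely, for all large $i$ and all $J$ ending at $i$,
\begin{equation}\label{eq:trim}
f^\circ(J)\le4\eta\max\{|J|,L_i\}.
\end{equation}

We estimate $f^\circ$ on a single block. Let $y=2^m$ and $u_j=\min\{f_j/y,1\}$, and let all sums in this paragraph run over $1\le j\le2y$. We have $\sum Eu_j\le\eta/2<1$ and $\sum Eu_j^q\le2\sigma_m$. H\"older's inequality gives
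\[
\Big(\sum Eu_j^2\Big)^{q-1}\le\Big(\sum Eu_j\Big)^{q-2}\sum Eu_j^q\le2\sigma_m .
\]
Rosenthal's inequality \cite{Ros} states that, for independent centered variables $\chi_j$ and $\nu\ge2$,
\[
E\Big|\sum\chi_j\Big|^\nu\le C_\nu\Big(\sum E|\chi_j|^\nu+\Big(\sum E\chi_j^2\Big)^{\nu/2}\Big).
\]
Apply it to $\chi_j=u_j-Eu_j$ with $\nu=2q-2\ge q$. Both terms on the right are then at most a constant times $\sigma_m$. Since $\eta<1$, Markov's inequality yields
\[
P\Big[\sum f_j>\eta y\Big]\le P\Big[\sum u_j>\eta\Big]\le C'\sigma_m,
\]
where $C'$ depends only on $q$ and $\eta$. We now use the splitting argument of Hoffmann-J{\o}rgensen \cite{HJ}. If $f^\circ((0,2y])>2\eta y$, then the partial sums of the $f_j$ exceed $\eta y$ at some first index, and the terms of the block after that index add up to more than $\eta y$. Conditioning on that index gives
\begin{equation}\label{eq:block}
P\big[f^\circ((0,2y])>2\eta y\big]\le(C'\sigma_m)^2 .
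\end{equation}

Still with $y=2^m$, consider the event
\[
E_m=\bigcup_{a\ge0}\Big(\{L_{ay}\le y\}\cap\big\{f^\circ\big((ay,(a+2)y]\big)>2\eta y\big\}\Big).
\]
For each $a$ the two events in the intersection are independent. By \eqref{eq:wait} with $d=y$, and by \eqref{eq:block},
\[
P[E_m]\le\Big(3+\frac{3B^q}{\sigma_m}\Big)(C'\sigma_m)^2 .
\]
This is summable by \eqref{eq:sigma}, so almost surely only finitely many $E_m$ occur.

Suppose that \eqref{eq:trim} fails for $J=(h,i]$. Choose $y=2^m$ with $y/2<\max\{|J|,L_i\}\le y$, and let $a=\lfloor h/y\rfloor$. Then $L_{ay}\le L_i\le y$, $J\subset(ay,(a+2)y]$ and $f^\circ(J)>2\eta y$. As the $f_j$ are nonnegative, $f^\circ$ is monotone under inclusion, so $E_m$ occurs. Since $2^m\ge b(i)\to\infty$, this can happen for only finitely many $i$. This proves \eqref{eq:trim}, and with it \eqref{eq:jump}.

For $\delta<x$, inequality \eqref{eq:jump} gives $Q_i\le(1+\delta)L_i$ for all large $i$. Also $Q_i\ge\zeta_i^+-x$ for all $i$. Therefore
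\[
V_i-x/b(1)\le U_i\le(1+\delta)V_i+O(1),
\]
and the last assertion of (i) follows on letting $\delta\to0$.

(ii) For every integer $\lambda\ge2$ there are infinitely many $i$ with $b(\lambda i)\le2b(i)$. Otherwise, iterating the opposite inequality would give \eqref{eq:PI}. Put $\pi_m=\frac12(m2^m)^{-m}$ and $\lambda_m=m/\pi_m$, which is an integer. Since $b(i)=o(i)$, we can successively choose integers $y_m\ge m$ so that, with $v_m=y_m/b(y_m)$,
\begin{equation}\label{eq:choice}
b(2\lambda_my_m)\le2b(y_m),\qquad y_{m+1}>2\lambda_my_m,\qquad m\le v_m\le v_{m+1}.
\end{equation}
Let $\zeta_1+1$ equal $y_m$ with probability $2^{-m}/y_m$ for each $m\ge1$, and equal $0$ otherwise. Then $E\zeta_1=0$. Say that $j$ has \emph{type} $m$ if $\zeta_j+1=y_m$.

The probability that some $j\le y_m$ has type $m$ is at most $2^{-m}$. A block of $y_m$ indices contains at least $m$ indices of type $m$ with probability at least
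\[
\binom{y_m}{m}\Big(\frac{2^{-m}}{y_m}\Big)^m(1-2^{-m})\ge\pi_m .
\]
So the probability that none of $\lambda_m$ disjoint blocks has this property is at most $e^{-m}$. By the Borel--Cantelli lemma, almost surely the following hold for all large $m$:
\begin{enumerate}[(A)]
\item no index $j\le y_m$ has type $m$;
\item some block $(h,h+y_m]\subset(0,\lambda_my_m]$ contains $m$ indices of type $m$.
\end{enumerate}
By (A) and \eqref{eq:choice}, for large $m$ no index up to $2\lambda_my_m$ has type greater than $m$. An index $j$ of sufficiently large type $m'\le m$ has $\zeta_j/b(j)\le v_{m'}\le v_m$, and the finitely many remaining types give bounded ratios. Hence
\begin{equation}\label{eq:Vsmall}
V_{2\lambda_my_m}\le v_m\qquad\text{for all large }m .
\end{equation}
At the last index $i$ of the block in (B) we have $b(i)\le2b(y_m)$ and $Q_i\ge(m-1-x)y_m$. Thus $U_i/V_i\ge(m-1-x)/2$. Also $V_i\ge(y_m-1)/(2b(y_m))\to\infty$. This proves (ii).
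\end{proof}

\section{Proof of Theorem \ref{thm:main} and Required Lemmas}\label{sec:proof}

List the noise terms in order of time as $\zeta_1,\zeta_2,\dots$, so that those at time $s$ have indices in $(N(s-1),N(s)]$. Let $s(i)$ be the time of index $i$, and set $b(i)=n(s(i))$. Since $N(t)\sim\kappa n(t)^p$, we have $b(i)\sim(i/\kappa)^{1/p}$. Hence \eqref{eq:PI} holds with $q=\max\{p,2\}$, and in the notation of Section~\ref{sec:jump},
\[
M_t^+=V_{N(t)},\qquad L_{N(t)}=n(t)\max\{1,M_t^+\}.
\]

We record four elementary facts. First, at least half of the times in a segment $(k,l)$ are at least $l/2$. So there is $c_0>0$ such that
\begin{equation}\label{eq:weight}
c_0(l-k)n(l)\le w(k,l)\le(l-k)n(l).
\end{equation}
Moreover, $w(k,l)\sim(l-k)n(l)$ when $l\to\infty$ and $l-k=o(l)$.

Second, integrability gives $\zeta_i=o(i)$ almost surely, and $i\le s(i)b(i)$. Therefore
\begin{equation}\label{eq:Msmall}
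M_t^+=o(t)\qquad\text{a.s.}
\end{equation}

Third, let $S_v=\zeta_1+\dots+\zeta_v$. For every integer $D\ge1$ and every $\eta>0$ we have the classical bound
\begin{equation}\label{eq:dyadic}
\sum_{m\ge0}P\Big[\max_{v\le D2^m}|S_v|>\eta2^m\Big]<\infty .
\end{equation}
Indeed, the events $\{\max_{v\le D2^m}|S_{D2^m+v}-S_{D2^m}|>\eta2^m\}$ are independent and have these probabilities. By the strong law of large numbers, only finitely many of them occur.

Fourth, for every $\eta>0$ there is $\rho>0$ such that
\begin{equation}\label{eq:Ytail}
P\big[|\bar Y(k,l)|>\eta\big]\le2e^{-\rho(l-k)}\qquad\text{for all }0\le k<l .
\end{equation}
To see this, put $r=l-k$ and write $r\bar Y(k,l)=\sum_ja_j\,\bar\beta\cdot\xi(j)$, where
\[
a_j=\frac r{w(k,l)}\sum_{s=k+1}^ln(s)\phi_{s-j}.
\]
By \eqref{eq:weight}, $\sup_j|a_j|\le c_0^{-1}\sum_j|\phi_j|$, and clearly $\sum_j|a_j|\le r\sum_j|\phi_j|$. Since $\Lambda_\xi(u\bar\beta)=O(u^2)$ on bounded sets, $\log Ee^{\lambda r\bar Y(k,l)}$ is at most a constant times $\lambda^2r$ for $|\lambda|\le1$. Chernoff's bound gives \eqref{eq:Ytail}.

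For an integer $\Theta\ge1$, call $i$ a \emph{$\Theta$-near-record} if $\zeta_i\ge L_i/\Theta$. Lemmas~\ref{lem:noise} and~\ref{lem:shared} below show that the other noise terms and the shared part behave typically around all but finitely many near-records. We work on an event of probability one on which these lemmas and Theorem~\ref{thm:jump}(i) hold for all rational values of their parameters.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\varepsilon\equiv0$ the theorem reduces to \eqref{eq:GG}, so we exclude this case. Let $R_t^Y$ be defined like $R_t$, with $\bar Y$ in place of $\bar X$. Then $R^Y_t$ satisfies \eqref{eq:GG}. Fix $x>0$. We will prove that, almost surely,
\begin{equation}\label{eq:upper}
\limsup_{t\to\infty}\frac{R_t([x,\infty))}{\Phi_t(x)}\le1,
\end{equation}
and that for each $G=(x-2\eta,x+2\eta)$ with $\eta>0$, almost surely,
\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}\frac{R_t(G)}{\Phi_t(x)}\ge1 .
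\end{equation}

\emph{The upper bound.} Suppose that \eqref{eq:upper} fails. The sequence $\Phi_t(x)$ increases to infinity. So there are a rational $\gamma>0$ and a sequence of segments $(k,l)$, with $l\to\infty$, such that
\begin{equation}\label{eq:bad}
\bar X(k,l)\ge x,\qquad r:=l-k\ge(1+\gamma)\Phi_l(x).
\end{equation}
All limits in this part of the proof are taken along that sequence, and $w=w(k,l)$.

Choose a rational $x'\in(0,x)$ with $(1+\gamma)\Lambda^*(x')>\Lambda^*(x)$. By \eqref{eq:GG}, eventually $r>R_l^Y([x',\infty))$. Then $\bar Y(k,l)<x'$, and so $\bar\varepsilon(k,l)\ge x-x'$. By \eqref{eq:bad} and \eqref{eq:weight}, eventually
\[
L_{N(l)}\le xr\,n(l)\le xw/c_0 .
\]
Let $i$ be the index of the largest noise term in the segment. Theorem~\ref{thm:jump}(i), applied to $J=(N(k),N(l)]$, gives
\begin{equation}\label{eq:onejump}
w\,\bar\varepsilon(k,l)\le\zeta_i^++o(w).
\end{equation}
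Thus eventually $\zeta_i\ge(x-x')w/2$, and in particular $i\to\infty$. Since $L_i\le xw/c_0$, the index $i$ is a $\Theta$-near-record for a fixed $\Theta$.

We have $r\ge\log s(i)/\Lambda^*(x)$, so Lemma~\ref{lem:shared} shows that $\bar Y(k,l)\to0$. Now \eqref{eq:bad} and \eqref{eq:onejump} give $\zeta_i\ge(x-o(1))w$. Therefore
\begin{equation}\label{eq:Mlarge}
M_l^+\ge\frac{\zeta_i}{n(l)}\ge(x-o(1))\frac{w}{n(l)} .
\end{equation}
Together with \eqref{eq:weight} and \eqref{eq:Msmall}, this implies $r=o(l)$. Hence $w\sim rn(l)$, and \eqref{eq:Mlarge} becomes $M_l^+\ge(x-o(1))r$. This contradicts the inequality $r\ge(1+\gamma)M_l^+/x$ in \eqref{eq:bad}, and proves \eqref{eq:upper}.

\emph{The lower bound from the shared part.} Let $G'=(x-\eta,x+\eta)$. For each $m\ge0$, consider the segments with $\bar Y(k,l)\in G'$ and $2^{m-1}<w(k,l)\le2^m$. There are finitely many, since $n(l)\le w(k,l)$. If there are any, select the longest, taking the earliest in case of a tie. The selection depends only on the innovations. Given the innovations, the probability that the selected segment has $|\bar\varepsilon|>\eta$ is at most $P[\max_{v\le2^m}|S_v|>\eta2^{m-1}]$. By \eqref{eq:dyadic}, almost surely all but finitely many selected segments have $\bar X\in G$.

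For large $t$, take a segment that attains $r=R_t^Y(G')$. Its weight $w$ is at least $r$, which tends to infinity. Let $(k',l')$ be the segment selected from the same range of weights. Then $l'-k'\ge r$ and $\bar X(k',l')\in G$. By \eqref{eq:weight},
\[
c_0\,r\,n(l')\le w(k',l')\le2w\le2r\,n(t).
\]
So $l'\le C''t$ for a fixed integer $C''$, and $R_{C''t}(G)\ge R_t^Y(G')$. Since $R_t(G)$ is nondecreasing in $t$, \eqref{eq:GG} gives
\begin{equation}\label{eq:lower1}
\liminf_{t\to\infty}\frac{R_t(G)}{\log t}\ge\frac1{\Lambda^*(x)} .
\end{equation}

\emph{The lower bound from one burst.} In view of \eqref{eq:lower1}, it remains to let $t\to\infty$ through values for which $M_t^+/x\ge\log t/\Lambda^*(x)$, if there are infinitely many. Choose $i\le N(t)$ with $\zeta_i/b(i)=M_t^+$. Then $i\to\infty$ and eventually $L_i=\zeta_i$, so $i$ is a $1$-near-record.

Put $s=s(i)$ and $r=\lfloor M_t^+/x\rfloor$. Since $M_t^+=M_s^+$, \eqref{eq:Msmall} gives $r=o(s)$. Hence
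\[
w(s-r,s)\sim rn(s)\sim\zeta_i/x .
\]
By Lemma~\ref{lem:noise}(ii), the noise terms of the segment $(s-r,s)$ add up to $(1+o(1))\zeta_i$. Thus $\bar\varepsilon(s-r,s)\to x$. Eventually $r\ge\log s/(2\Lambda^*(x))$, so Lemma~\ref{lem:shared} gives $\bar Y(s-r,s)\to0$. Therefore $R_t(G)\ge r$ eventually, and \eqref{eq:lower} follows.

\emph{General sets.} Changing the signs of $\xi$ and $\varepsilon$ gives the analogues of \eqref{eq:upper} and \eqref{eq:lower} on the negative half-line. On each half-line, $\Phi_t(y)$ is continuous and nonincreasing in $|y|$. If $0\notin\bar A$, then $A$ is covered by at most two closed half-lines that avoid $0$ and have their endpoints in $\bar A$. This gives the upper bound in \eqref{eq:mainA}.

For the lower bound, suppose that $A^\circ$ meets $(0,\infty)$, and let $a=\inf(A^\circ\cap(0,\infty))>0$. For positive $y\in A^\circ$ and all $t$,
\[
\Phi_t(y)\ge\min\Big\{\frac{\Lambda^*(a)}{\Lambda^*(y)},\ \frac ay\Big\}\Phi_t(a).
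\]
Apply \eqref{eq:lower} to an interval about $y$ contained in $A$, and let $y\to a$ along a sequence. This gives $R_t(A)\ge(1-o(1))\Phi_t(a)$. The negative half-line is treated in the same way, and \eqref{eq:mainA} follows. Taking $A=(x,\infty)$ gives \eqref{eq:main}.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\varepsilon$ be nondegenerate. Fix integers $\Theta,D\ge1$ and a number $\eta>0$.
\begin{enumerate}[(i)]
\item The expected number of $\Theta$-near-records $i$ with $2^{m-1}<\zeta_i\le2^m$ is bounded uniformly in $m\ge1$.
\item Almost surely, all but finitely many $\Theta$-near-records $i$ satisfy
\[
\Big|\sum_{j\in J\setminus\{i\}}\zeta_j\Big|\le\eta\zeta_i\qquad\text{for every interval }J\ni i\text{ with }|J|\le D\zeta_i .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=2^m$. If $i$ is a $\Theta$-near-record with $y/2<\zeta_i\le y$, then the event
\[
F_{i,m}=\{y/2<\zeta_i\le y\}\cap\{L_{(i-Dy)^+}\le\Theta y\}
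\]
occurs. By independence and \eqref{eq:wait} with $d=1$,
\[
\sum_{i\ge1}P[F_{i,m}]\le P[\zeta_1>y/2]\Big(Dy+3+\frac{3B^q}{\psi(\Theta y)}\Big).
\]
We have $yP[\zeta_1>y/2]\le2E\zeta_1^+$ and $\psi(\Theta y)\ge(2\Theta)^{-q}P[\zeta_1>y/2]$. So the right side is at most a constant $C_*$ that does not depend on $m$. This proves (i).

Suppose that such a near-record violates the inequality in (ii). Then a sum of fewer than $Dy$ consecutive terms, ending at $i-1$ or starting at $i+1$, exceeds $\eta y/4$ in absolute value. This event involves only the $\zeta_j$ with $0<|j-i|<Dy$, so it is independent of $F_{i,m}$. The expected number of violating near-records with $\zeta_i>1$ is therefore at most
\[
2C_*\sum_{m\ge1}P\Big[\max_{v\le D2^m}|S_v|>\eta2^m/4\Big],
\]
which is finite by \eqref{eq:dyadic}. A near-record with $\zeta_i\le1$ has $b(i)\le\Theta$, and there are only finitely many such indices.
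\end{proof}

\begin{lemma}\label{lem:shared}
Let $\varepsilon$ be nondegenerate. Fix an integer $\Theta\ge1$ and numbers $c,\eta>0$. Almost surely, all but finitely many $\Theta$-near-records $i$ satisfy
\[
|\bar Y(k,l)|\le\eta\qquad\text{whenever }0\le k<s(i)\le l\text{ and }l-k\ge c\log s(i).
\]
\end{lemma}

\begin{proof}
At most $r$ segments of length $r$ contain a given time $s$. By \eqref{eq:Ytail}, the probability that the stated property fails at time $s$ is at most
\[
\sum_{r\ge c\log s}2re^{-\rho r}=O(s^{-a}),\qquad a=c\rho/2 .
\]
The near-records depend only on the noise. By the Borel--Cantelli lemma applied conditionally on the noise, it suffices to show that $\sum s(i)^{-a}<\infty$ almost surely, where the sum runs over the $\Theta$-near-records. For all large $i$ we have $\zeta_i\le i\le Cs(i)^{1+\alpha}$. So it is enough that $\sum\zeta_i^{-a/(1+\alpha)}$, taken over the near-records with $\zeta_i>1$, be finite. By Lemma~\ref{lem:noise}(i), this sum has finite expectation.
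\end{proof}

\section{Proofs of the Remaining Results}\label{sec:rest}

We keep the notation of Section~\ref{sec:proof}.

\begin{proof}[Proof of Theorem \ref{thm:moment}]
We begin with a zero-or-infinity law, in the spirit of Feller \cite{Feller}. Let $(a_t)$ be positive, nondecreasing and unbounded, and put $d_i=b(i)a_{s(i)}$. By \eqref{eq:PI} there is an integer $h$ with $d_{hi}\ge2d_i$ for all $i$. Hence, for $\lambda>0$,
\[
\sum_{i\ge h}P[\varepsilon>\lambda d_i]\le h\sum_{i\ge1}P[\varepsilon>\lambda d_{hi}]\le h\sum_{i\ge1}P[\varepsilon>2\lambda d_i].
\]
So the series $\sum_iP[\varepsilon>\lambda d_i]$ converges for all $\lambda>0$ or for none. By the Borel--Cantelli lemmas,
\begin{equation}\label{eq:dich}
\limsup_{t\to\infty}\frac{M_t^+}{a_t}=
\begin{cases}
0\ \text{ a.s.}&\text{if }\sum_iP[\varepsilon>d_i]<\infty,\\
\infty\ \text{ a.s.}&\text{otherwise.}
\end{cases}
\end{equation}
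For $a_t=\log(2+t)$, the number $d_i$ is of order $i^{1/p}\log(2+i)$. Then $\#\{i:d_i<z\}$ is of order $(z/\log z)^p$ as $z\to\infty$, so the series converges if and only if (c) holds. With Theorem~\ref{thm:main}, this shows that (c) implies (a), and that $\limsup R_t/\log t=\infty$ when (c) fails. Clearly (a) implies (b).

Assume (b). Let $\Omega_0$ be the event of positive probability on which both the bounds in (b) and \eqref{eq:main} hold. Fix $\omega_0\in\Omega_0$ and replace $a_t$ by $1+R_t(\omega_0)$. This deterministic sequence is nondecreasing and unbounded, and the bounds in (b) still hold on $\Omega_0$. On $\Omega_0$ we have $M_t^+=O(R_t)=O(a_t)$. By \eqref{eq:dich}, $M_t^+=o(a_t)$ almost surely, and so $M_t^+=o(R_t)$ almost surely on $\Omega_0$. There \eqref{eq:main} forces $R_t\sim\log t/\Lambda^*(x)$. Thus $M_t^+=o(\log t)$ with positive probability, and \eqref{eq:dich} gives (c).

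If \eqref{eq:GG} holds for all $A$, apply the equivalence just proved to $(x,\infty)$ and, after a change of sign, to $(-\infty,-x)$. This gives the two-sided moment condition. Conversely, that condition gives $M_t^\pm=o(\log t)$, and \eqref{eq:mainA} then reduces to \eqref{eq:GG} when $0\notin\bar A$. When $0\in\bar A$ the upper bound in \eqref{eq:GG} is void. The lower bound follows by considering open intervals in $A$ whose closures avoid $0$, since $\Lambda^*$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
We will use the elementary bound $|e^{-\lambda z}-e^{-z}|\le|\log\lambda|$, valid for $z\ge0$ and $\lambda>0$. We first show that
\begin{equation}\label{eq:Mlaw}
P[M_t^+\le u]-e^{-H_t(u)}\to0\qquad\text{as }t,u\to\infty .
\end{equation}
Let $\nu(z)=\#\{i:b(i)<z\}$ and $\nu_t(z)=\min\{\nu(z),N(t)\}$. We have $\nu(z)=0$ for $z\le1$, $\nu(z)\sim\kappa z^p$ as $z\to\infty$, and $N(t)\sim\kappa n(t)^p$. So for each $\eta>0$ there is $C_\eta$ such that, for all large $t$ and all $z\ge0$,
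\[
\big|\nu_t(z)-\kappa\min\{z,n(t)\}^p\big|\le\eta\kappa\min\{z,n(t)\}^p+C_\eta z .
\]
Set $z=\varepsilon^+/u$ and take expectations. This gives
\[
\Sigma:=\sum_{i\le N(t)}P[\varepsilon>ub(i)]=E\nu_t(\varepsilon^+/u)=(1+o(1))H_t(u)+o(1).
\]
Each term of the sum is at most $P[\varepsilon>u]$, which tends to $0$. By independence, $P[M_t^+\le u]=e^{-(1+o(1))\Sigma}$, and \eqref{eq:Mlaw} follows.

Take any sequence $r_t\ge(1+\delta)\log t/\Lambda^*(x)$, and let $1<\lambda<1+\delta$. By Theorem~\ref{thm:main},
\[
P[M_t^+\le xr_t/\lambda]-o(1)\le P\big[R_t((x,\infty))\le r_t\big]\le P[M_t^+\le\lambda xr_t]+o(1).
\]
The definition of $H_t$ gives $\lambda^{-p}H_t(u)\le H_t(\lambda u)\le H_t(u)$. By \eqref{eq:Mlaw}, both bounds are therefore within $p\log\lambda+o(1)$ of $e^{-H_t(xr_t)}$. Letting $\lambda\downarrow1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uldp}]
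Put $\gamma=1/(1+\alpha)$. Suppose first that \eqref{eq:uldp} holds, and fix $x>0$. The variable $\bar X(0,t)-\zeta_1/N(t)$ is independent of $\zeta_1$ and tends to $0$ in probability. Since $N(t)\le Ct^{1+\alpha}$, for large $t$ we have
\[
P[\bar X(0,t)\ge x]\ge\tfrac12P\big[\varepsilon>(x+1)Ct^{1+\alpha}\big].
\]
Use the upper bound in \eqref{eq:uldp} with $k=0$, together with $\Lambda^{0*}(y)\ge y-\Lambda^0(1)$. By monotonicity of the tail,
\[
\limsup_{y\to\infty}y^{-\gamma}\log P[\varepsilon>y]\le-\frac{x-\Lambda^0(1)}{(C(x+1))^\gamma}.
\]
The right side tends to $-\infty$ as $x\to\infty$. The left tail is treated in the same way, so $Ee^{\lambda|\varepsilon|^\gamma}<\infty$ for all $\lambda$.

For the converse we use the standard truncation for stretched exponential tails; see \cite{Nag,GRR}. Fix $\lambda,\eta>0$. For an integer $w\ge1$ let $\theta=\lambda w^{\gamma-1}$, so that $\theta(\varepsilon\wedge w)\le\lambda|\varepsilon|^\gamma$. From $e^z\le1+z+z^2e^{z^+}/2$ and $E(\varepsilon\wedge w)\le0$ we get $Ee^{\theta(\varepsilon\wedge w)}\le1+O(\theta^2)$. Hence
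\[
P[S_w>\eta w]\le wP[\varepsilon>w]+\exp\{-\lambda\eta w^\gamma+O(w^{2\gamma-1})\}.
\]
The same argument applies to $-S_w$. Since $2\gamma-1<\gamma$ and $\lambda$ is arbitrary, $w^{-\gamma}\log P[|S_w|>\eta w]\to-\infty$. A segment of length $t$ has weight at least $N(t)$, and $N(t)^\gamma$ is of order $t$. Therefore
\begin{equation}\label{eq:equiv}
\lim_{t\to\infty}\,\sup_{k\ge0}\frac1t\log P\big[|\bar\varepsilon(\lfloor kt\rfloor,\lfloor kt\rfloor+t)|>\eta\big]=-\infty .
\end{equation}

Jensen's inequality gives $\Lambda^k\ge\Lambda$, so $0\le\Lambda^{k*}\le\Lambda^*$. The convex functions $\Lambda^{k*}$ are thus bounded and Lipschitz on compact sets, uniformly in $k$, and they vanish at $0$. Their infimum over a nonempty set is determined by the points of its closure nearest to $0$ on either side. Let $F^\eta=\{y:d(y,F)\le\eta\}$ and $G_\eta=\{y:d(y,G^c)>\eta\}$. It follows that the infima of $\Lambda^{k*}$ over $F$ and $G$ are bounded in $k$. It also follows that the infima over $F^\eta$ and $G_\eta$ converge to them as $\eta\to0$, uniformly in $k$. On every segment,
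\begin{align*}
P[\bar X\in F]&\le P[\bar Y\in F^\eta]+P[|\bar\varepsilon|>\eta],\\
P[\bar X\in G]&\ge P[\bar Y\in G_\eta]-P[|\bar\varepsilon|>\eta].
\end{align*}
Apply \eqref{eq:uldp} to $\bar Y$, use \eqref{eq:equiv}, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
Now $n(t)=C\ell(t)$. The inequalities \eqref{eq:weight} and \eqref{eq:Ytail} remain true, with the same proofs. By the Borel--Cantelli lemma, almost surely $\bar Y(k,l)\to0$ along every sequence of segments with $l\to\infty$ and $(l-k)/\log l\to\infty$.

Since $N(2s)\ge2N(s)$, we have $s(2i)\le2s(i)$. Hence $b(2i)/b(i)\to1$, and $b(i)=i^{o(1)}$. We can therefore use the distribution constructed in the proof of Theorem~\ref{thm:jump}(ii), choosing each $y_m$ so large that also $v_m\ge\log(2\lambda_my_m)$.

Fix $x>0$. For large $m$ let $(h,h+y_m]$ be the block in (B). Put $k=s(h+1)-1$, and let $l\ge k$ be the last time for which $w:=N(l)-N(k)\le my_m/(x+2)$. Then $N(l)+1\le2\lambda_my_m$. By \eqref{eq:choice}, the population up to time $l+1$ is at most $2b(y_m)\le2y_m/m$. It follows that $w\sim my_m/(x+2)$, and that the segment $(k,l)$ contains the whole block when $m$ is large. All noise terms are at least $-1$, so
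\[
\bar\varepsilon(k,l)\ge\frac{my_m-w}{w}\ge x+1,\qquad l-k\ge\frac w{2b(y_m)}\sim\frac{mv_m}{2(x+2)} .
\]
On the other hand $\log l\le v_m$, and $M_l^+\le v_m$ by \eqref{eq:Vsmall}. Thus $(l-k)/\Phi_l(x)\to\infty$. In particular $\bar Y(k,l)\to0$, so eventually $\bar X(k,l)>x$ and $R_l((x,\infty))\ge l-k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Asm} S. Asmussen, Subexponential asymptotics for stochastic processes: extremal behavior, stationary distributions and first passage probabilities, \emph{Ann. Appl. Probab.} 8 (1998), 354--374.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{Book} S. A. Book, The Erd\H os--R\'enyi new law of large numbers for weighted sums, \emph{Proc. Amer. Math. Soc.} 38 (1973), 165--171.

\bibitem{DM} R. Doney and R. Maller, Curve crossing for random walks reflected at their maximum, \emph{Ann. Probab.} 35 (2007), 1351--1373.

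\bibitem{ER} P. Erd\H os and A. R\'enyi, On a new law of large numbers, \emph{J. Analyse Math.} 23 (1970), 103--111.

\bibitem{Feller} W. Feller, A limit theorem for random variables with infinite moments, \emph{Amer. J. Math.} 68 (1946), 257--262.

\bibitem{Frolov} A. N. Frolov, Strong limit theorems for increments of sums of independent random variables, \emph{J. Math. Sci.} 133 (2006), 1356--1370.

\bibitem{GRR} N. Gantert, K. Ramanan and F. Rembart, Large deviations for weighted sums of stretched exponential random variables, arXiv:1401.4577 (2014).

\bibitem{GG} Souvik Ghosh and Soumyadip Ghosh, A strong law for the rate of growth of long latency periods in cloud computing service, arXiv:1010.3619 (2010).

\bibitem{GS} S. Ghosh and G. Samorodnitsky, Long strange segments, ruin probabilities and the effect of memory on moving average processes, \emph{Stochastic Process. Appl.} 120 (2010), 2302--2330.

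\bibitem{HJ} J. Hoffmann-J{\o}rgensen, Sums of independent Banach space valued random variables, \emph{Studia Math.} 52 (1974), 159--186.

\bibitem{KS} R. Kiesel and U. Stadtm\"uller, Erd\H os--R\'enyi--Shepp laws and weighted sums of independent identically distributed random variables, \emph{J. Theoret. Probab.} 9 (1996), 961--982.

\bibitem{MRS} P. Mansfield, S. T. Rachev and G. Samorodnitsky, Long strange segments of a stochastic process, \emph{Ann. Appl. Probab.} 11 (2001), 878--921.

\bibitem{Nag} A. V. Nagaev, Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I, \emph{Theory Probab. Appl.} 14 (1969), 51--64.

\bibitem{RS} S. T. Rachev and G. Samorodnitsky, Long strange segments in a long-range-dependent moving average, \emph{Stochastic Process. Appl.} 93 (2001), 119--148.

\bibitem{Ros} H. P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, \emph{Israel J. Math.} 8 (1970), 273--303.

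\end{thebibliography}
\end{document}
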